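# Circuit Yield with Convex Margins and Pelgrom Mismatch Is Log-Concave above 90%

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resizing a transistor changes both the nominal performance of a circuit and the variance of its mismatch. The classical log-concavity theorem for yield covers only the first effect. We consider Gaussian variation whose standard deviations are log-convex in the design variables, as in Pelgrom's law, and specification shortfalls that are jointly convex in the design and the device deviations. We prove that, for every $y\ge 0.9$, the designs with yield at least $y$ form a convex set on which the true yield is log-concave. The level $0.9$ does not depend on the number of design variables, process variables, or specifications. The proof extends the Gaussian (B)-theorem from symmetric convex sets to all convex sets of measure at least $0.9$, and this constant cannot be lowered below $0.7995$. It follows that the $y$-quantile of the worst shortfall is a convex loss that is nonpositive exactly when the yield target is met. For fixed $y>0.9$ and under Lipschitz conditions, zeroth-order descent over $n$ design variables minimizes this loss globally to expected accuracy $\nu$ in $\tilde O(n/\nu^4)$ simulations, with no explicit dependence on the process dimension.

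## I. Introduction

Device mismatch is partly under the designer's control. By Pelgrom's law, its standard deviation falls with the square root of the gate area [2]. A sizing decision therefore moves the region of device deviations that pass the specifications, and it also reshapes the distribution of those deviations. Yield, the probability of passing, responds to both changes.

Tan et al. [1] recently proposed ZO-MC-SGD, which improves yield by local descent on a softplus loss built from specification margins. On benchmarks with Pelgrom mismatch it reaches high yield in few simulations. Two questions are left open by their analysis. First, the guarantee concerns the softplus loss, whose connection to yield is checked by a rank-correlation test. Second, the guarantee is stationarity. When the search stalls, as it does near $0.93$ on one benchmark, nothing excludes a much better design elsewhere.

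Existing convexity results do not settle these questions, even for convex circuit models. Prékopa's theorem makes yield log-concave when the distribution is fixed [5]. The (B)-theorem permits changing variances, but requires a pass region symmetric about the nominal device [9]. A minimum gain or a maximum delay is a one-sided requirement, so this symmetry fails. The difficulty is real: two linear one-sided specifications can already produce separate peaks of yield. Does this obstruction persist at the yields that designers aim for?

We show that it disappears above a universal level. The paper makes the following contributions:

- **Gaussian inequality.** We prove log-concavity of Gaussian measure under simultaneous interpolation of convex sets and covariance matrices, provided that both endpoint measures are at least $0.9$. No symmetry or centering is required (Theorem 1).
- **Convexity of yield.** For jointly convex shortfalls and log-convex standard deviations, every constraint "yield at least $y$" with $y\ge0.9$ is convex. Every local maximum with yield at least $0.9$ is global (Theorem 2).
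- **Algorithm.** Replacing the softplus average by an order statistic gives a zeroth-order method that, under additional Lipschitz conditions, converges globally from any starting design for targets above $0.9$ (Theorem 3).
- **Limits.** Log-concavity can fail up to yield $0.7995$, and convexity of the constraint can fail up to $0.639$. Targets below $1/2$ can require exponentially many simulations (Proposition 3).

## II. Background and Related Work

### A. Yield under Size-Dependent Mismatch

Let $x\in\mathbb R^n$ collect the design variables, typically logarithms of widths, lengths, and currents. Let $\xi\sim\mathcal N(0,I_d)$. The device deviations are $z=\sigma(x)\odot\xi$, where $\odot$ is the coordinatewise product. Specification $k$ is met when its shortfall $\delta_k(x,z)$ is nonpositive. The worst shortfall and the yield are

$$
\Delta(x,\xi)=\max_k\delta_k\big(x,\sigma(x)\odot\xi\big),\qquad Y(x)=\mathbb P[\Delta(x,\xi)\le0].
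$$

One simulation returns $\Delta(x,\xi)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma_C$ for the measure $\mathcal N(0,C)$.

### B. Convexity of Probabilistic Constraints

Geometric programming makes many nominal sizing problems convex in logarithmic variables [3]. For statistical sizing with size-dependent variances, Kim et al. [4] optimize a tractable heuristic in place of the delay quantile. The theory of *eventual convexity* shows that certain probabilistic constraints become convex above a threshold [6]–[8]. Those results use separable structure or a radial decomposition, and their thresholds can deteriorate with the dimension of the random vector [8].

### C. The (B)-Theorem

Cordero-Erausquin, Fradelizi, and Maurey [9] proved that $t\mapsto\gamma_I(e^{tD}K)$ is log-concave for diagonal $D$ and origin-symmetric convex $K$. Stability versions appear in [11], [12]. Nayar and Tkocz [10] showed that symmetry cannot be weakened to $0\in K$. Ammari [14] showed that a vanishing Gaussian barycenter of $K$ does not give log-concavity for all $t$ either.

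The closest work is that of Milman, Nakamura, and Tsuji [13]. They prove a two-set, two-covariance inequality of the form (2) below, and they relax symmetry in the (B)-theorem to a weaker side condition on the set. To our knowledge, no earlier result covers arbitrary convex sets under a dimension-free condition on their probability alone.

Our proof uses the $L^2$ method of [9]. The new steps are a quantitative bound for non-centered measures and the use of Ehrhard's inequality [15] to control the error in that bound. We also use Fogarty's comparison of Gaussian measures above the median [16].

### D. Zeroth-Order Optimization

Paired evaluations along a random direction estimate the gradient of a smoothed objective [18], [19]. Tan et al. [1] share the process sample within each pair, which keeps the process dimension out of their bounds. We retain this construction and change the quantity being differenced.

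## III. Method

### A. From Specification Margins to a Convex Loss

For a target $y\in(0,1)$, define the loss

$$
q_y(x)=\inf\{c:\ \mathbb P[\Delta(x,\xi)\le c]\ge y\}.
$$

Like the softplus loss, it is measured in units of margin and remains informative when almost every sample fails. Its relation to yield is exact:

$$
q_y(x)\le0\quad\Longleftrightarrow\quad Y(x)\ge y. \tag{1}
$$

The usual objection to a quantile objective is that it is not convex. Section IV removes this objection for $y\ge0.9$.

### B. Monte Carlo Zeroth-Order Descent

Let $\mathcal X$ be the design region and $\Pi_{\mathcal X}$ the Euclidean projection onto it.

**Algorithm 1 (quantile descent).** Start from any $x_0\in\mathcal X$. For $t=0,\dots,T-1$:

1. Draw $N$ independent process samples $\xi^{(j)}$ and a uniform unit vector $v$.
2. Let $\hat q(x)$ be the $\lceil yN\rceil$-th smallest of the values $\Delta(x,\xi^{(j)})$. Using the same samples at both designs, form
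$$
\hat g_t=\frac{n}{2\epsilon}\big[\hat q(x_t+\epsilon v)-\hat q(x_t-\epsilon v)\big]v.
$$
3. Set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta\hat g_t)$.

Return $\bar x=T^{-1}\sum_{t<T}x_t$. The run uses $B=2NT$ simulations.

## IV. Theoretical Analysis

We first establish the Gaussian inequality, then apply it to yield and to Algorithm 1. All proofs are in the Appendix.

**Assumption 1.** The finitely many shortfalls $\delta_k:\mathbb R^n\times\mathbb R^d\to\mathbb R$ are jointly convex. Each $\sigma_i:\mathbb R^n\to(0,\infty)$ has a convex logarithm.

The second condition holds whenever $\sigma_i^2$ is a posynomial in the physical sizes. This includes the Pelgrom variance $A_i^2/(W_iL_i)$ and constant global variation. Fixed correlations can be included through a linear map of $z$ inside $\delta_k$.

The first condition holds for $\delta_k=\log(f_k/\tau_k)$ when the metric $f_k$ is a posynomial in the sizes and the mismatch factors $e^{z_i}$, and $\tau_k$ is its upper limit. It also holds for the timing shortfall $\max_{\text{paths }p}\sum_{i\in p}(\mu_i(x)+z_i)-\tau$ with convex mean delays $\mu_i$.

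### A. A Gaussian Inequality without Symmetry

We begin with a smoothed pass indicator $\Phi(\psi)$. Call $\psi:\mathbb R\times\mathbb R^d\to\mathbb R$ *admissible* if it is smooth and concave, with bounded derivatives of every positive order. For a diagonal matrix $D$, set

$$
P(t)=\mathbb E\,\Phi\big(\psi(t,e^{tD}\xi)\big).
$$

Let $\mu$ be the probability measure with density proportional to $\Phi(\psi(0,z))e^{-|z|^2/2}$. It is the law of the passing samples at $t=0$. Denote its mean by $m$ and its covariance by $\Sigma$.

**Proposition 1 (Curvature bound).** *For every admissible $\psi$ and diagonal $D$,*

$$
-(\log P)''(0)\ \ge\ \tfrac12\operatorname{tr}\!\big[D\,(\Sigma-\Sigma^2-4mm^\top)\,D\big].
$$

Discarding failures shifts the mean, which works against log-concavity. It also contracts the covariance, which works in its favor. At high yield the contraction dominates in every direction.

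**Proposition 2 (Contraction dominates shift).** *If $\psi$ is admissible and $P(0)\ge\Phi(5/4)=0.8943\ldots$, then $\Sigma-\Sigma^2\succeq4mm^\top$.*

Together these give concavity wherever $P$ is large. A continuation argument shows that $P$ cannot dip between two points where it is large.

**Theorem 1 (Nonsymmetric (B)-inequality).** *Let $K_0,K_1\subset\mathbb R^d$ be convex and let $C_0,C_1$ be positive definite. Suppose that $\gamma_{C_0}(K_0)\ge0.9$ and $\gamma_{C_1}(K_1)\ge0.9$. For $\lambda\in[0,1]$, put $C_\lambda=C_0^{1/2}(C_0^{-1/2}C_1C_0^{-1/2})^\lambda C_0^{1/2}$. Then*

$$
\gamma_{C_\lambda}\big((1-\lambda)K_0+\lambda K_1\big)\ \ge\ \gamma_{C_0}(K_0)^{1-\lambda}\,\gamma_{C_1}(K_1)^{\lambda}. \tag{2}
$$

For $C_0=C_1$, this is the usual log-concavity of Gaussian measure. For $K_0=K_1$, it is the (B)-inequality.

### B. Convexity of Yield and Sample Complexity

**Theorem 2 (Convexity above 90% yield).** *Under Assumption 1, the following hold for every $y\in[0.9,1)$.*

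*(a) The set $\{x:Y(x)\ge y\}$ is convex, and $\log Y$ is concave on it.*

*(b) The loss $q_y$ is convex on all of $\mathbb R^n$.*

*(c) A local maximizer of $Y$ over a convex design region is a global maximizer if its yield is at least $0.9$.*

Thus minimizing a convex area or power cost subject to the exact constraint $Y\ge y$ is a convex program. In the timing example, the 95th percentile of circuit delay is a convex function of the log-sizes. Part (b) also holds at designs of low yield, so descent needs no warm start.

**Assumption 2.** The region $\mathcal X$ is compact and convex, with diameter at most $R$. For $x$ in the unit neighborhood of $\mathcal X$, the function $\Delta(x,\cdot)$ is $L$-Lipschitz. On that neighborhood, $\Delta(\cdot,\xi)$ is $\Gamma(\xi)$-Lipschitz, where $\mathbb E\exp(\Gamma(\xi)^2/G^2)\le e$.

**Theorem 3 (Sample complexity).** *Let Assumptions 1 and 2 hold, and fix $y\in(0.9,1)$. Put $\bar G=G\sqrt{1+\log N}$. Run Algorithm 1 with $0<\epsilon\le1/2$ and $\eta=R/(\bar G\sqrt{2nT})$. Then*

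$$
\mathbb E\,q_y(\bar x)-\min_{\mathcal X}q_y\le R\bar G\sqrt{\frac{2n}{T}}+2\bar G\epsilon+\frac{c_yL}{\sqrt N}\Big(4+\frac{nR}{\epsilon}e^{-N(y-0.9)^2}\Big), \tag{3}
$$

*where $c_y$ depends only on $y$. The right side can be made at most $\nu$ using*

$$
B=\tilde O\big(n\,(1+RG/\nu)^2(1+L/\nu)^2\big)
$$

*simulations, where $\tilde O$ hides logarithms and factors depending on $y$. If also $\min_{\mathcal X}q_y\le-10\nu$, then $Y(\bar x)\ge y$ with probability at least $0.9$.*

The process dimension affects this budget only through $L$ and $G$.

### C. Necessity of a Yield Threshold

Let $b_0=0.8399\ldots$ be the positive solution of $b\,(b+\phi(b)/\Phi(b))=1$, and let $y_0=\Phi(b_0)=0.7995\ldots$.

**Proposition 3 (Limits).** *All instances below satisfy Assumption 1.*

*(a) For each $y\in(1/2,y_0)$, there is an instance in which $\log Y$ is strictly convex near a design of yield $y$. Hence $0.9$ in Theorem 1 cannot be replaced by a number below $y_0$. It can be replaced by $y_0$ when $C_1$ is a multiple of $C_0$.*

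*(b) For each $y\in(1/4,y_0^2)$, where $y_0^2=0.639\ldots$, there is an instance in which $\{Y\ge y\}$ is disconnected.*

*(c) For each $y\in(0,1/2)$, there is a family of instances on $[0,1]^n$, each having a design of yield above $y$, with the following property. An algorithm that simulates designs in the cube and returns yield at least $y$ with probability at least $1/2$ on every instance needs at least $2^{n-1}-1$ simulations.*

## V. Discussion

The results identify a regime in which local yield optimization is globally reliable. It includes the target $0.95$ used in [1] and every higher target. Within this regime, a yield ceiling at a local maximum is a limit of the circuit and its design region, and restarting the optimizer cannot improve it.

The main modeling requirement is Assumption 1. It describes Gaussian variation and the convex device models used in geometric programming. A general SPICE model need not satisfy it. We do not claim that the benchmarks of [1] do, and we report no circuit experiments.

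We have not determined the best constant in Theorem 1. It lies between $y_0$ and $0.9$, and Proposition 3(a) suggests that it equals $y_0$. The rate in Theorem 3 is not claimed to be optimal. Its constant grows as $y\to1$, so very rare failures would call for variance reduction, although Theorem 2 applies to them unchanged.

## VI. Conclusion

With jointly convex shortfalls and log-convex Gaussian standard deviations, yield is log-concave above 90% in every dimension. A quantile of the worst shortfall then provides a loss that is both convex and exactly matched to the yield target. Under Lipschitz conditions, paired black-box simulations suffice to minimize it globally.

## Appendix: Proofs of Section IV

We use two classical inequalities throughout.

- **Ehrhard's inequality [15].** For convex sets $A,A'$ of positive measure under a nondegenerate Gaussian measure $\gamma$,
$$
\Phi^{-1}\gamma\big((1-\lambda)A+\lambda A'\big)\ge(1-\lambda)\Phi^{-1}\gamma(A)+\lambda\Phi^{-1}\gamma(A').
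$$
In particular, $a\mapsto\Phi^{-1}\gamma(A-a)$ is concave.
- **Poincaré inequality [17].** If $\mu\propto e^{-V-|z|^2/2}$ with $V$ convex, then $\operatorname{Var}_\mu f\le\mathbb E_\mu|\nabla f|^2$.

We write $r=\phi/\Phi=(\log\Phi)'$. It satisfies $r'(b)=-r(b)(b+r(b))\in(-1,0)$.

### Proof of Proposition 1

Expectations in this proof are under $\mu$, and gradients are in $z$. Put $V=-\log\Phi(\psi)$. This function is jointly convex in $(t,z)$, because $-\log\Phi$ is convex and decreasing. Its derivatives of order at most two grow polynomially, which justifies differentiation under the integral sign.

*Preliminaries.* At $t=0$, define $\mathcal Lu=\sum_i\partial_i^2u-(z+\nabla V)\cdot\nabla u$. For $u\in C_c^\infty$ and smooth $f$, integration by parts gives $\mathbb E[f\mathcal Lu]=-\mathbb E[\nabla f\cdot\nabla u]$ and Bochner's identity

$$
\mathbb E(\mathcal Lu)^2=\mathbb E\big[\|\nabla^2u\|_{\mathrm F}^2+|\nabla u|^2+\nabla u^\top\nabla^2V\,\nabla u\big]. \tag{4}
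$$

As in [9], the functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(\mu)$. Indeed, if $f\in L^2(\mu)$ is orthogonal to all of them, then $f$ is smooth and $\mathcal Lf=0$ by elliptic regularity. Hence $\mathbb E|\nabla(\chi f)|^2=\mathbb E[f^2|\nabla\chi|^2]$ for every $\chi\in C_c^\infty$. Taking cutoffs with $\chi\to1$ and $\|\nabla\chi\|_\infty\to0$ shows that $f$ is constant.

Expanding $\mathbb E(f-\mathbb Ef+\mathcal Lu)^2$ and using this density gives, for smooth $f\in L^2(\mu)$,

$$
\operatorname{Var}f=\sup_{u\in C_c^\infty}\big\{2\,\mathbb E[\nabla f\cdot\nabla u]-\mathbb E(\mathcal Lu)^2\big\}. \tag{5}
$$

*Second derivative.* We have $P(t)=(2\pi)^{-d/2}\int e^{-W(t,z)}dz$, where

$$
W(t,z)=V(t,z)+\tfrac12|e^{-tD}z|^2+t\operatorname{tr}D.
$$

Therefore $-(\log P)''(0)=\mathbb EW_{tt}-\operatorname{Var}W_t$. At $t=0$,

$$
W_{tt}=V_{tt}+2|Dz|^2,\qquad\nabla W_t=\nabla V_t-2Dz.
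$$

Apply (5) to $f=W_t$ and insert (4). The terms containing $V$ combine into

$$
V_{tt}-2\nabla V_t\cdot\nabla u+\nabla u^\top\nabla^2V\,\nabla u,
$$

which is nonnegative by joint convexity. Dropping them leaves

$$
-(\log P)''(0)\ge\inf_{u\in C_c^\infty}\sum_{i=1}^dJ(\partial_iu,\ D_{ii}z_i), \tag{6}
$$

where

$$
J(v,\ell)=\mathbb E\big[|\nabla v|^2+v^2+4\ell v+2\ell^2\big].
$$

*Bound for one coordinate.* Fix $v\in C_c^\infty$ and a linear function $\ell(z)=a\cdot z$. Let $\bar\ell=a\cdot m$ be its mean and $s=a^\top\Sigma a$ its variance. Choose $u_j\in C_c^\infty$ with $-\mathcal Lu_j\to\ell-\bar\ell$ in $L^2(\mu)$.

By (4) and the Poincaré inequality applied to each partial derivative of $u_j$,

$$
\mathbb E(\mathcal Lu_j)^2\ge2\,\mathbb E|\nabla u_j|^2-|\mathbb E\nabla u_j|^2.
$$

The left side tends to $s$. Also $\mathbb E\nabla u_j=-\mathbb E[z\,\mathcal Lu_j]\to\Sigma a$. Consequently

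$$
\limsup_j\mathbb E|\nabla u_j|^2\le\tfrac12\big(s+|\Sigma a|^2\big).
$$

Since $\mathbb E[(\ell-\bar\ell)v]=\lim_j\mathbb E[\nabla u_j\cdot\nabla v]$, completing the square gives

$$
\mathbb E|\nabla v|^2+2\,\mathbb E[(\ell-\bar\ell)v]\ge-\tfrac12\big(s+|\Sigma a|^2\big).
$$

Completing a second square gives

$$
\mathbb Ev^2+2\,\mathbb E[(\ell+\bar\ell)v]\ge-\mathbb E(\ell+\bar\ell)^2=-s-4\bar\ell^{\,2}.
$$

Add these two inequalities and the identity $2\,\mathbb E\ell^2=2s+2\bar\ell^{\,2}$. The result is

$$
J(v,\ell)\ge\tfrac12\big(s-|\Sigma a|^2\big)-2\bar\ell^{\,2}=\tfrac12\,a^\top(\Sigma-\Sigma^2-4mm^\top)\,a.
$$

Summing over the columns $a$ of $D$ in (6) proves the claim. ∎

### Proof of Proposition 2

Write $h(z)=\Phi(\psi(0,z))$, $p=P(0)$, $b=\Phi^{-1}(p)\ge5/4$, and $r=r(b)$.

*Lower bound on $I-\Sigma$.* Let $H(a)=\mathbb E\,h(\xi+a)$. This is the standard Gaussian measure in $\mathbb R^{d+1}$ of the convex set $\{(z,w):w\le\psi(0,z)\}$ translated by $(-a,0)$. By Ehrhard's inequality, $u=\Phi^{-1}\circ H$ is concave.

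The identity $H(a)=e^{-|a|^2/2}\,\mathbb E[h(\xi)e^{a\cdot\xi}]$ gives $\nabla\log H(0)=m$ and $\nabla^2\log H(0)=\Sigma-I$. Differentiating $\log H=\log\Phi(u)$ at $0$ then yields

$$
m=r\nabla u,\qquad I-\Sigma=-r\nabla^2u+r(b+r)\nabla u\nabla u^\top.
$$

Hence

$$
I-\Sigma\succeq\kappa_1\,mm^\top,\qquad\kappa_1=\frac{b+r}{r}. \tag{7}
$$

*Lower bound on $\Sigma$.* Let $e$ be a unit vector. Since $0\le h\le1$,

$$
p\,(e\cdot m)=\mathbb E[h(\xi)(e\cdot\xi+b)]-bp\le\mathbb E(e\cdot\xi+b)_+-bp=\phi(b).
$$

Thus $|m|\le r$. Under $\mu$, the density of $e\cdot z$ is at most $1/(p\sqrt{2\pi})$. A density bounded by $M$ has variance at least $1/(12M^2)$, with equality for a uniform law. Therefore $\Sigma\succeq(\pi p^2/6)I$, and

$$
\Sigma\succeq\kappa_2\,mm^\top,\qquad\kappa_2=\frac{\pi p^2}{6r^2}. \tag{8}
$$

*Combination.* We have the identity

$$
\Sigma-\Sigma^2=\Sigma(I-\Sigma)\Sigma+(I-\Sigma)\Sigma(I-\Sigma).
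$$

By (7), (8), and Cauchy–Schwarz, every vector $a$ satisfies

$$
a^\top(\Sigma-\Sigma^2)a\ge\kappa_1(m\cdot\Sigma a)^2+\kappa_2\big(m\cdot(I-\Sigma)a\big)^2\ge\frac{(m\cdot a)^2}{1/\kappa_1+1/\kappa_2}.
$$

The function $r$ is decreasing, so $b\ge5/4$ gives $r\le0.205$ and $p\ge0.894$. It follows that

$$
\frac1{\kappa_1}+\frac1{\kappa_2}\le\frac{0.205}{1.455}+\frac{6\,(0.205)^2}{\pi\,(0.894)^2}<0.141+0.101<\frac14.\qquad∎
$$

### Proof of Theorem 1

Put $p_*=\Phi(5/4)<0.9$. A linear change of variables reduces to $C_0=I$ and $C_1=e^{2D}$ with $D$ diagonal. Then $C_\lambda=e^{2\lambda D}$.

*Local concavity.* Admissibility is preserved by shifting $t$ and substituting $e^{t_0D}z$ for $z$. Propositions 1 and 2 therefore give $(\log P)''(t_0)\le0$ at every $t_0$ with $P(t_0)\ge p_*$.

*Continuation.* Suppose that $\psi$ is admissible and $\bar p:=\min\{P(0),P(1)\}>p_*$. For $c\ge0$, let $P_c$ be defined with $\psi+c$ in place of $\psi$, and put

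$$
M(c)=\min_{0\le t\le1}P_c(t).
$$

The function $M$ is continuous, and $M(c)\to1$ as $c\to\infty$ by Dini's theorem. If $M(c)\ge p_*$, then $\log P_c$ is concave on $[0,1]$. In that case

$$
M(c)=\min\{P_c(0),P_c(1)\}\ge\bar p.
$$

Thus $M$ takes no value in $[p_*,\bar p)$, and continuity forces $M(0)\ge\bar p$. Hence $\log P$ is concave on $[0,1]$.

*Passage to sets.* By inner approximation, it suffices to prove (2) for compact convex sets whose measures exceed $p_*$. Let $\mathcal K$ be the convex hull of $(\{0\}\times K_0)\cup(\{1\}\times K_1)$. Its section at $t\in[0,1]$ is $K_t=(1-t)K_0+tK_1$.

Let $\rho_j$ be the convolution of $\operatorname{dist}(\cdot,\mathcal K)$ with a smooth probability density supported in the ball of radius $j^{-2}$. Then $\psi_j=j-j^2\rho_j$ is admissible. It tends to $+\infty$ on $\mathcal K$ and to $-\infty$ outside $\mathcal K$.

By dominated convergence, the associated functions satisfy $P_j(t)\to\gamma_{C_t}(K_t)$ for each $t\in[0,1]$. For large $j$, both endpoint values exceed $p_*$, so $P_j(\lambda)\ge P_j(0)^{1-\lambda}P_j(1)^\lambda$. Letting $j\to\infty$ gives (2). ∎

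### Proof of Theorem 2

*Variance comparison.* We need the following fact from [16], whose short proof we include. If $K$ is closed and convex, $0\prec C\preceq C'$, and $\gamma_{C'}(K)\ge1/2$, then

$$
\gamma_C(K)\ge\gamma_{C'}(K). \tag{9}
$$

We may assume $K\ne\mathbb R^d$. Then $u(a)=\Phi^{-1}\gamma_C(K-a)$ is finite and concave. Let $w$ be a supergradient at $0$, and let $Z\sim\mathcal N(0,C'-C)$. We have

$$
\gamma_{C'}(K)=\mathbb E\,\Phi(u(Z))\le\mathbb E\,\Phi\big(u(0)+w\cdot Z\big)=\Phi\bigg(\frac{u(0)}{\sqrt{1+\operatorname{Var}(w\cdot Z)}}\bigg).
$$

The left side is at least $1/2$, so $u(0)\ge0$. The right side is therefore at most $\Phi(u(0))=\gamma_C(K)$.

*Part (a).* Put $K(x)=\{z:\max_k\delta_k(x,z)\le0\}$ and $C(x)=\operatorname{diag}(\sigma_i(x)^2)$. Then $Y(x)=\gamma_{C(x)}(K(x))$.

Let $x_0,x_1$ have yield at least $0.9$, and let $x_\lambda=(1-\lambda)x_0+\lambda x_1$. Let $C_\lambda$ interpolate $C(x_0)$ and $C(x_1)$ as in Theorem 1. Assumption 1 gives

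$$
K(x_\lambda)\supseteq(1-\lambda)K(x_0)+\lambda K(x_1),\qquad C(x_\lambda)\preceq C_\lambda.
$$

Theorem 1 gives $\gamma_{C_\lambda}(K(x_\lambda))\ge Y(x_0)^{1-\lambda}Y(x_1)^\lambda\ge0.9$. Applying (9),

$$
Y(x_\lambda)\ge Y(x_0)^{1-\lambda}Y(x_1)^\lambda. \tag{10}
$$

This proves (a).

*Part (b).* Regard $(x,c)$ as the design and $\delta_k(x,z)-c$ as the shortfalls. Assumption 1 still holds. By (a), the set

$$
\{(x,c):\mathbb P[\Delta(x,\xi)\le c]\ge y\}
$$

is convex. This set is the epigraph of $q_y$.

*Part (c).* If $Y(x_1)>Y(x_0)\ge0.9$, then (10) gives $Y(x_\lambda)>Y(x_0)$ for all $\lambda\in(0,1]$. So $x_0$ is not a local maximizer. ∎

### Proof of Theorem 3

*The expected order statistic is nearly convex.* Let $U$ be the $\lceil yN\rceil$-th smallest of $N$ independent uniform variables on $(0,1)$. For each fixed $x$, the variable $\hat q(x)$ has the law of $q_U(x)$. Define

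$$
F(x)=\mathbb E\,q_U(x)=\mathbb E\,\hat q(x),\qquad F_+(x)=\mathbb E\,q_{\max(U,0.9)}(x).
$$

By Theorem 2(b), $F_+$ is convex.

Gaussian isoperimetry [20] states that the $t$-neighborhood of a set of standard Gaussian measure $\Phi(b)$ has measure at least $\Phi(b+t)$. Since $\Delta(x,\cdot)$ is $L$-Lipschitz, it implies

$$
|q_u(x)-q_{u'}(x)|\le L\,|\Phi^{-1}(u)-\Phi^{-1}(u')|. \tag{11}
$$

Put $Z=\Phi^{-1}(U)$ and $b=\Phi^{-1}(y)$. Let $\theta$ be the minimum of $\phi$ on $[b-1,b+1]$. Hoeffding's inequality gives

$$
\mathbb P[|Z-b|>t]\le2e^{-2N\theta^2t^2}\quad(0<t\le1),\qquad\mathbb P[U<0.9]\le e^{-2N(y-0.9)^2}.
$$

Since $Z$ is one of $N$ standard normal variables, $\mathbb E(Z-b)^4=O_y(N)$. Integrate the tail bound up to $t=1$, and use Cauchy–Schwarz on the event $|Z-b|>1$. This gives $\mathbb E(Z-b)^2\le c_y^2/N$.

Set $\alpha=c_yL/\sqrt N$ and $\alpha'=\alpha e^{-N(y-0.9)^2}$. By (11) and Cauchy–Schwarz, on the unit neighborhood of $\mathcal X$,

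$$
|F-q_y|\le\alpha,\qquad|F_+-F|\le\alpha'. \tag{12}
$$

*Gradient estimate.* The function $\hat q$ is Lipschitz with constant $\Gamma_N=\max_j\Gamma(\xi^{(j)})$. Jensen's inequality and Assumption 2 give $\mathbb E\Gamma_N^2\le\bar G^2$. In particular, $F$ is $\bar G$-Lipschitz.

Let a superscript $\epsilon$ denote averaging over the ball of radius $\epsilon$. The divergence theorem gives $\nabla f^\epsilon(x)=(n/\epsilon)\,\mathbb E[f(x+\epsilon v)v]$ for continuous $f$ [18]. Thus

$$
\mathbb E[\hat g_t\mid x_t]=\nabla F^\epsilon(x_t),\qquad|\nabla F^\epsilon-\nabla F_+^\epsilon|\le n\alpha'/\epsilon.
$$

We bound the second moment as in [19]. For $n\ge2$, the Poincaré inequality on the unit sphere, with constant $1/(n-1)$, gives

$$
\mathbb E_v|\hat g_t|^2\le\frac{n^2}{\epsilon^2}\operatorname{Var}_v\hat q(x_t+\epsilon v)\le\frac{n^2}{n-1}\Gamma_N^2\le2n\Gamma_N^2.
$$

The final bound is immediate for $n=1$. Hence $\mathbb E|\hat g_t|^2\le2n\bar G^2$.

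*Descent.* Let $x^\star$ minimize $q_y$ on $\mathcal X$. By (12), $|q_y-F_+^\epsilon|\le2\alpha+\bar G\epsilon$ on $\mathcal X$. Convexity of $F_+^\epsilon$ then gives

$$
q_y(x_t)-q_y(x^\star)\le\nabla F^\epsilon(x_t)\cdot(x_t-x^\star)+4\alpha+2\bar G\epsilon+\frac{nR\alpha'}{\epsilon}.
$$

Projection is nonexpansive, so

$$
2\eta\,\hat g_t\cdot(x_t-x^\star)\le|x_t-x^\star|^2-|x_{t+1}-x^\star|^2+\eta^2|\hat g_t|^2.
$$

Taking expectations and summing over $t$,

$$
\frac1T\sum_{t<T}\mathbb E\big[\nabla F^\epsilon(x_t)\cdot(x_t-x^\star)\big]\le\frac{R^2}{2\eta T}+\eta n\bar G^2=R\bar G\sqrt{\frac{2n}T}.
$$

Since $q_y$ is convex, $q_y(\bar x)\le T^{-1}\sum_tq_y(x_t)$. This proves (3).

For the budget, choose $\epsilon=\min\{1/2,\nu/(8\bar G)\}$. Choose $N$ large enough that $5\alpha\le\nu/4$ and $N(y-0.9)^2\ge\log(1+nR/\epsilon)$. This requires only $N=\tilde O((1+L/\nu)^2)$. Finally, take $T=\lceil8nR^2\bar G^2/\nu^2\rceil$.

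If $\min_{\mathcal X}q_y\le-10\nu$, Markov's inequality gives $\mathbb P[q_y(\bar x)>0]\le1/10$. The last claim follows from (1). ∎

### Proof of Proposition 3

*Part (a).* Take $\delta(x,z)=z-1$ and $\sigma(x)=e^{-x}$, so that $Y(x)=\Phi(e^x)$. With $b=e^x$,

$$
(\log Y)''(x)=b\,r(b)\,\big[1-b\,(b+r(b))\big]. \tag{13}
$$

Since $r'>-1$, the product $b(b+r(b))$ increases on $(0,\infty)$. Thus (13) is positive for $b<b_0$ and nonpositive for $b\ge b_0$. This proves the first two statements.

For proportional covariances, change variables so that $C_t=e^{2t\tau}I$. Put $A_0=K_0$ and $A_1=e^{-\tau}K_1$, and let $\beta_j=\Phi^{-1}\gamma_I(A_j)\ge b_0$. By inner approximation we may treat the $\beta_j$ as finite. The left side of (2) equals $\gamma_I(w_0A_0+w_1A_1)$, where

$$
w_0=(1-\lambda)e^{-\lambda\tau},\qquad w_1=\lambda e^{(1-\lambda)\tau},\qquad w_0+w_1\ge1.
$$

Borell [21] proved that, for convex sets and positive weights with $w_0+w_1\ge1$,

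$$
\Phi^{-1}\gamma_I(w_0A_0+w_1A_1)\ge w_0\beta_0+w_1\beta_1.
$$

By the arithmetic–geometric mean inequality, the right side is at least $\beta_0^{1-\lambda}\beta_1^\lambda$. Concavity of $\log\Phi(e^x)$ on $[\log b_0,\infty)$ now gives (2).

*Part (b).* Take $\delta_k=z_k-b$ for $k=1,2$, and $\sigma(x)=(e^{-x},e^x)$. Then

$$
Y(x)=\Phi(be^x)\,\Phi(be^{-x}).
$$

Choose $b\in(0,b_0)$ with $\Phi(b)^2=y$. By symmetry and (13), $x=0$ is a strict local minimum. Hence $Y(\pm x_1)>y$ for some $x_1>0$. Decreasing $b$ slightly gives $Y(0)<y<Y(\pm x_1)$.

*Part (c).* Let $b=-\Phi^{-1}(y)>0$ and $\delta(x,z)=z+3b/2$. For a vertex $w\in\{0,1\}^n$, let $A_w$ be the affine function that equals $\|x-w\|_1$ on the cube. Set

$$
\sigma(x)=2^{\max\{0,\,1-2A_w(x)\}}.
$$

Then $Y(w)=\Phi(-3b/4)>y$. On the cube outside the region $\{\|x-w\|_1<1/2\}$, we have $\sigma=1$ and $Y=\Phi(-3b/2)<y$.

These $2^n$ regions are disjoint. Choose $w$ uniformly at random. Until an algorithm enters the region of $w$, its observations agree with those of the instance $\sigma\equiv1$. Its $B$ simulations and its output therefore meet that region with probability at most $(B+1)2^{-n}$. Success with probability $1/2$ requires $B\ge2^{n-1}-1$. ∎
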